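\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\title{A Short Proof of the Lipschitz Bound for\\ Lifted Regression/Reconstruction Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\sC}{\mathcal{C}}

\begin{document}

\maketitle

\begin{abstract}
  We give a short and self-contained proof of the theorem of H\o{}ier and Zach
  on the Lipschitz constant of \emph{lifted regression/reconstruction
    networks} (LRRNs). The optimal activations for two inputs remain feasible
  when their later layers are exchanged. Testing optimality against this
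  exchange gives one quadratic inequality, and the theorem follows by
  completing a square. No layer is minimized out, and neither subgradients nor
  proximal operators are used. The same inequality shows that, for a fixed
  positive reconstruction weight, the Lipschitz constant grows at most like
  the square root of the depth.
\end{abstract}

\section{Introduction}

A Lipschitz constant of a neural network limits the effect that any input
perturbation can have on the prediction, and it therefore serves as a
certificate of robustness. A feed-forward network is a composition of its
layers, so one obtains such a constant by multiplying those of the layers. In
a lifted network all activations jointly minimize an energy, and each layer
reacts to the later layers as well as to the earlier ones. H\o{}ier and
Zach~\cite{hoier2020lifted} proved that a product bound holds nevertheless for
their LRRNs, and that a layer equipped with a reconstruction term contributes
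a factor independent of its weights.

Their proof first turns the network into a composition of implicitly defined
non-smooth operators, and then estimates these operators. In this note we
compare two minimizers of the full energy directly. The only fact needed from
optimization is that a differentiable function on $[0,1]$ with a minimum at
$0$ has a non-negative derivative there. The feedback from later layers
appears as an explicit sum of squares on the favorable side of an inequality.
Discarding the squares proves the theorem, with the original hypotheses and
constant. Keeping them gives a second bound, which can be exponentially
smaller for deep networks.

\section{Related Work}

\paragraph{Lifted DNNs}
The model and Theorem~\ref{thm:main} below are due to H\o{}ier and
Zach~\cite{hoier2020lifted}; see~\cite{askari2018lifted,zach2019contrastive}
for earlier lifted networks. Theirs is the only previous proof known to us,
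and it has three parts. Their Lemma~1 treats a single layer with an arbitrary
convex penalty, using monotonicity of the subdifferential, a reduction to a
worst-case input direction, and the maximization of an auxiliary scalar
function. Their Lemma~2 treats layers without reconstruction term through the
non-expansiveness of proximal operators. Finally, the later layers are
minimized out to produce the convex penalties, and the network is identified
with the composition of the resulting operators. Our Eq.~\ref{eq:key}, without
its sum of squares, occurs for a single layer in the proof of their Lemma~1.
Here the exchange yields it at once for every layer of a deep network, and one
algebraic identity replaces the subsequent extremal argument.

\paragraph{Stability estimates}
Testing each of two variational inequalities with the solution of the other is
a classical device, see Lions and Stampacchia~\cite{lions1967variational}. We
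apply it to a truncated difference of solutions, much as cut-off functions are
used in Caccioppoli inequalities for elliptic equations. For neural networks,
Lipschitz bounds are derived from non-negative combinations of quadratic
inequalities for the increments by Fazlyab et
al.~\cite{fazlyab2019efficient} and, for equilibrium networks, by Revay et
al.~\cite{revay2020lipschitz}. In that language our exchange corresponds to a
multiplier that is zero up to a given layer and one afterwards. No result from
these works is used below.

\section{Lifted Regression/Reconstruction Networks}

Let $\sC_k\subseteq\mathbb{R}^{d_k}$, $k=1,\dotsc,L$, be non-empty closed
convex sets. We call $z=(z_0,\dotsc,z_L)$ \emph{feasible} for an input
$x\in\mathbb{R}^{d_0}$ if $z\in\{x\}\times\sC_1\times\dotsb\times\sC_L$. The
LRRN energy is $E=\sum_{k=0}^{L-1}E_k$ with
\begin{align}
  \label{eq:energy}
  E_k(z) = \tfrac12\norm{z_{k+1}-W_kz_k-b_k}^2
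  + \tfrac{\beta_k}{2}\norm{W_k^Tz_{k+1}-z_k-c_k}^2 .
\end{align}
The matrices $W_k\in\mathbb{R}^{d_{k+1}\times d_k}$, the biases $b_k,c_k$ and
the numbers $\beta_k\ge0$ are arbitrary. Vector norms are Euclidean, and
$\norm{W}_2$ is the spectral norm. For fixed $z_0$ the residuals
$z_{k+1}-W_kz_k-b_k$ form an invertible (block triangular) affine function of
$(z_1,\dotsc,z_L)$. Hence $E$ is strictly convex and coercive in these
variables, and it has a unique feasible minimizer $z^*(x)$. The prediction of
the network is $z_L^*(x)$. For $k=0,\dotsc,L-1$ put\footnote{In
  \cite{hoier2020lifted} the summands of the energy are numbered from $0$ and
  the factors $\rho_k$ from $1$. We number both from $0$, so that $\rho_k$
  belongs to the summand linking $z_k$ and $z_{k+1}$.}
\begin{align}
  \rho_k :=
  \begin{cases}
    \dfrac{\beta_k^{1/2}+\beta_k^{-1/2}}{2} = \dfrac{1+\beta_k}{2\sqrt{\beta_k}}
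    & \text{if } \beta_k>0,\\[2ex]
    \norm{W_k}_2 & \text{if } \beta_k=0 .
  \end{cases}
\end{align}

\subsection{Motivation: one linear layer}

The origin of the constant is visible for a single unconstrained layer with
$\beta>0$ (we omit the index). If the input changes by $u$ and the minimizer
by $v$, then stationarity gives $v+\beta WW^Tv=(1+\beta)Wu$. Taking the inner
product with $v$ and using $1+\beta=2\rho\sqrt\beta$, we find
\begin{align}
  \norm{v}^2+\norm{\rho u-\sqrt\beta\,W^Tv}^2=\rho^2\norm{u}^2 .
\end{align}
The weights occur only inside a square, so $\norm{v}\le\rho\norm{u}$ for every
$W$, with equality for $W=\beta^{-1/2}I$. The proof below does not rely on
this special case. It shows that constraints and further layers merely turn
the identity into an inequality.

\subsection{General LRRNs}

\begin{theorem}[{H\o{}ier and Zach~\cite[Theorem~1]{hoier2020lifted}}]
  \label{thm:main}
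  All inputs $x,x'$ satisfy
  \begin{align*}
    \norm{z_L^*(x)-z_L^*(x')}\le\rho_0\rho_1\dotsm\rho_{L-1}\,\norm{x-x'} .
  \end{align*}
\end{theorem}
\begin{proof}
  Let $z=z^*(x)$, $z'=z^*(x')$ and $u=z-z'$. Since $u_0=x-x'$, it suffices to
  show $\norm{u_{k+1}}\le\rho_k\norm{u_k}$ for each $k$. Put
  $h=(0,\dotsc,0,u_{k+1},\dotsc,u_L)$. The points $z-h$ and $z'+h$ arise from
  $z$ and $z'$ by exchanging all layers after the $k$-th, so they are feasible
  for $x$ and $x'$, respectively. The feasible sets are convex, hence
  optimality gives $\ip{\nabla E(z)}{h}\le0\le\ip{\nabla E(z')}{h}$, and
  therefore
  \begin{align}
    \label{eq:exchange}
    \sum\nolimits_{j=0}^{L-1}\ip{\nabla E_j(z)-\nabla E_j(z')}{h}\le0 .
  \end{align}
  By Eq.~\ref{eq:energy} the $j$-th summand vanishes for $j<k$, and otherwise
  it equals
  \begin{align*}
    &\ip{u_{k+1}-W_ku_k}{u_{k+1}}+\beta_k\ip{W_k^Tu_{k+1}-u_k}{W_k^Tu_{k+1}}
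    && \text{for } j=k,\\
    &\norm{u_{j+1}-W_ju_j}^2+\beta_j\norm{W_j^Tu_{j+1}-u_j}^2=:Q_j\ge0
    && \text{for } j>k.
  \end{align*}
  With $w=W_k^Tu_{k+1}$, Eq.~\ref{eq:exchange} thus reads
  \begin{align}
    \label{eq:key}
    \norm{u_{k+1}}^2+\sum\nolimits_{j>k}Q_j
    \le(1+\beta_k)\ip{u_k}{w}-\beta_k\norm{w}^2 .
  \end{align}
  If $\beta_k>0$, the right-hand side equals
  $\rho_k^2\norm{u_k}^2-\norm{\rho_ku_k-\sqrt{\beta_k}\,w}^2$. If $\beta_k=0$,
  it is at most $\rho_k\norm{u_k}\norm{u_{k+1}}$. In both cases
  $\norm{u_{k+1}}\le\rho_k\norm{u_k}$.
\end{proof}

In particular, the choice $\beta_0=\dotsb=\beta_{L-2}=1$ and $\beta_{L-1}=0$
gives the constant $\norm{W_{L-1}}_2$ that is used for certification
in~\cite{hoier2020lifted}. If instead all $\beta_k$ equal some positive
$\beta\ne1$, then $\rho_k>1$ and the product grows exponentially with $L$. The
discarded squares $Q_j$ show that the true Lipschitz constant does not. To our
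knowledge this consequence is new.

\begin{corollary}
  \label{cor:depth}
  Let $\beta_1,\dotsc,\beta_{L-1}>0$ and $\mu_j:=\max\{1,1/\beta_j\}$. Then
  $z_L^*$ is Lipschitz continuous with constant
  $\rho_0\big(1+\sum_{j=1}^{L-1}\mu_j\big)^{1/2}$.
\end{corollary}
\begin{proof}
  We keep the above notation. For $k=0$ the right-hand side of
  Eq.~\ref{eq:key} is at most $\rho_0^2\norm{u_0}^2$ (if $\beta_0=0$, insert
  $\norm{u_1}\le\rho_0\norm{u_0}$), so
  \begin{align}
    \label{eq:budget}
    \norm{u_1}^2+\sum\nolimits_{j=1}^{L-1}Q_j\le\rho_0^2\norm{u_0}^2 .
  \end{align}
  For $j\ge1$ both residuals in $Q_j$ have norm at most $\sqrt{\mu_jQ_j}$.
  Consequently,
  \begin{align*}
    \norm{u_{j+1}}^2-\norm{u_j}^2
    &=\ip{u_{j+1}}{u_{j+1}-W_ju_j}+\ip{u_j}{W_j^Tu_{j+1}-u_j}\\
    &\le\big(\norm{u_{j+1}}+\norm{u_j}\big)\sqrt{\mu_jQ_j},
  \end{align*}
  which implies $\norm{u_{j+1}}\le\norm{u_j}+\sqrt{\mu_jQ_j}$. Summation gives
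  $\norm{u_L}\le\norm{u_1}+\sum_{j=1}^{L-1}\sqrt{\mu_jQ_j}$, and the claim
  follows from the Cauchy--Schwarz inequality and Eq.~\ref{eq:budget}.
\end{proof}

For example, with $L=20$ and all $\beta_k=4$, Theorem~\ref{thm:main} gives
$(5/4)^{20}\approx86.7$, whereas Corollary~\ref{cor:depth} gives
$\tfrac54\sqrt{20}\approx5.6$. If all $\beta_k=1$, the constant $1$ of the
theorem remains the better one.

\begin{remark}
  Theorem~\ref{thm:main} holds with the same proof for $\sum_j\gamma_jE_j$
  with arbitrary $\gamma_j>0$, which includes the discounted energy
  of~\cite{hoier2020lifted}. The only change in Eq.~\ref{eq:key} is a factor
  $\gamma_j/\gamma_k$ in front of $Q_j$.
\end{remark}

\begin{remark}
  The constraints $z_j\in\sC_j$ may be replaced by proper lower
  semi-continuous convex penalties $G_j(z_j)$. For $t\in[0,1]$ convexity gives
  $G_j(z_j-th_j)+G_j(z_j'+th_j)\le G_j(z_j)+G_j(z_j')$. Optimality of $z$ and
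  $z'$ therefore forces $E(z-th)+E(z'+th)\ge E(z)+E(z')$, and the derivative
  at $t=0$ yields Eq.~\ref{eq:exchange} again. The two lemmas
  of~\cite{hoier2020lifted} are thus recovered as the case $L=1$.
\end{remark}

\section{Conclusion}

The Lipschitz bound for LRRNs follows from two features of the model. The
feasible set is a product, so two solutions can exchange their later layers.
The regression and reconstruction weights are tied, so the weights of the
layer in question enter the resulting inequality through a single vector,
which is absorbed into a square. Feedback from later layers only strengthens
this inequality, and Corollary~\ref{cor:depth} quantifies the gain. We do not
claim that its dependence on the depth is optimal.

\end{document}
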